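\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Op}{O_{\Pp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\I}{\mathbf I}
\newcommand{\1}{\mathbf 1}
\newcommand{\0}{\mathbf 0}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\bDelta}{{\bm\Delta}}
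\newcommand{\beps}{{\bm\varepsilon}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\mA}{{\mathbf A}}
\newcommand{\mC}{{\mathbf C}}
\newcommand{\mD}{{\mathbf D}}
\newcommand{\mE}{{\mathbf E}}
\newcommand{\mF}{{\mathbf F}}
\newcommand{\mH}{{\mathbf H}}
\newcommand{\mJ}{{\mathbf J}}
\newcommand{\mL}{{\mathbf L}}
\newcommand{\mM}{{\mathbf M}}
\newcommand{\mN}{{\mathbf N}}
\newcommand{\mP}{{\mathbf P}}
\newcommand{\mQ}{{\mathbf Q}}
\newcommand{\mR}{{\mathbf R}}
\newcommand{\mS}{{\mathbf S}}
\newcommand{\mW}{{\mathbf W}}
\newcommand{\mY}{{\mathbf Y}}
\newcommand{\mGamma}{{\bm\Gamma}}
\newcommand{\mLambda}{{\bm\Lambda}}
\newcommand{\mOmega}{{\bm\Omega}}
\newcommand{\mTheta}{{\bm\Theta}}
\newcommand{\mXi}{{\bm\Xi}}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dto}{\stackrel{d}{\to}}
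\newcommand{\pto}{\xrightarrow{\Pp}}

\title{A Short Proof of the Null Law for Elliptical Regularized Hotelling Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the elliptical regularized Hotelling statistic of Feng, Zhou, and Wang (2026), a quadratic form in the sample spatial median normalized by a ridge inverse of the spatial-sign covariance matrix. We give a short proof of their main result, the conditional and feasible null normal laws under pervasive dependence. The score equation makes the statistic an exact rational function of five averages, in which the median enters only through a diagonal rescaling. One second-moment bound removes that rescaling. The proof uses no Bahadur expansion, no factor--bulk decomposition, and no deterministic equivalent. It extends to a class of centrally symmetric errors and improves the rate of the variance estimator from $n^{-1/2}$ to $n^{-1}$. The joint limit over a ridge grid and the local power function are also recovered.
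\end{abstract}

\section{Introduction}\label{sec:introduction}

A location test for $n$ observations in dimension $p\asymp n$ has to cope with an unstable sample covariance matrix, and often with heavy tails and common factors as well. Two lines of work address these problems. Regularized Hotelling tests use the dependence through a ridge inverse \citep{Chen2011,Li2020}. Sign-based tests discard radial magnitudes \citep{Oja2010,Wang2015}. The spatial median and the spatial-sign covariance matrix (SSCM) have been studied in high dimensions by \citet{LiXu2022} and \citet{LiWangYaoZhou2022}.

\citet{FZW2026}, cited below as FZW, join the two lines in the elliptical regularized Hotelling (ERHT) statistic. Their main result, Theorems~2.1 and~2.2 there, is its null asymptotic normality with oracle and with estimated centering and variance. A fixed number of shape eigenvalues may be of order $p$. Their proof expands the median and the centered SSCM, splits the remainders into factor and bulk blocks, and bounds Walsh polynomials of degree up to eight. Nondegeneracy of the variance comes from second-order deterministic equivalents for a separable random matrix. These steps occupy their Appendices~A--F.

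Related treatments proceed along similar lines. The account of ERHT in \citet{Feng2026} starts from the same expansion of the median. \citet{Song2026} linearize segment medians in a change-point version with bounded spectrum, and \citet{Zhao2026} calibrate a statistic based on Tyler's scatter matrix through deterministic equivalents. We know of no earlier proof of the ERHT null law that avoids these tools.

This paper makes three contributions. First, it proves both null theorems in full, using only Woodbury's formula, the Efron--Stein inequality, and the central limit theorem for quadratic forms in random signs. Second, it weakens the hypotheses and sharpens the rates. Central symmetry replaces ellipticity, the number and sizes of the spikes are unrestricted, the remainder in the statistic is $\Op(1)$ instead of $\Op(\log p)$, and the variance estimator has error $\Op(n^{-1})$. Third, it derives the joint Gaussian limit and the local power found by FZW from the same representation.

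The main idea is to leave the median unexpanded. By the fixed-point equation of \citet{Weiszfeld1937}, it is exactly a weighted mean with the fitted inverse distances as weights. Centering at it is therefore exactly a rank-two update. The fitted weights differ from the oracle weights by a diagonal factor $\I_n+\Op(n^{-1/2})$, which needs only that the median be bounded in probability. The effect of this factor is expressed through a matrix of norm at most one, so large eigenvalues never appear, and its linear term is small by sign symmetry. Finally, the variance needs only a lower bound, which Jensen's inequality provides.

Several ingredients are borrowed. Conditioning on unsigned observations goes back to \citet{Efron1969} and \citet{EatonEfron1970}, and \citet{LiPanZhou2026} use it for the classical Hotelling statistic in high dimensions. The rational function below and the concluding delta-method step are those of FZW, who apply the same $2\times2$ algebra to an approximation of the SSCM. The weighted-mean form of the median is also used, with sign-change calibration of different statistics, in \citet{Aggregation2026}. Localization by convexity is standard, as are the leave-out and rank arguments; for the latter see \citet{BaiSilverstein2010}.

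Section~\ref{sec:model} states the null theory, Section~\ref{sec:grid} treats ridge grids and alternatives, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:bounds}--\ref{app:null} contain the whole proof of the main result. Appendix~\ref{app:grid} is needed only for Section~\ref{sec:grid}.

\section{Model and asymptotic null theory}\label{sec:model}

\paragraph{Notation.}
The Euclidean, operator, and Frobenius norms are $\norm\cdot$, $\norm\cdot_{\op}$, and $\norm\cdot_{\F}$. Orders of matrices refer to the operator norm, $\preceq$ is the Loewner order, and $\1$ is the vector of ones. We write $\mM^\circ$ for $\mM$ with its diagonal set to zero, so that $\norm{\mM^\circ}_{\op}\le2\norm\mM_{\op}$. The standard normal distribution function is $\Phi$. Ridge parameters lie in a fixed interval $[\rho_0,\rho_1]$ with $0<\rho_0<\rho_1<\infty$.

\subsection{Location model and ridge statistic}

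Let $\bm X_i=\btheta_p+\beps_i$, $1\le i\le n$, where the errors are independent, identically distributed, nonzero vectors in $\R^p$. The null hypothesis is $H_0:\btheta_p=\btheta_{0,p}$. Let $\wh\btheta$ minimize $\sum_i\norm{\bm X_i-\bm t}$ over $\bm t$. The oracle and fitted weights and signs are
\[
 w_i=\frac{\sqrt p}{\norm{\beps_i}},\qquad \bm Y_i=w_i\beps_i,\qquad
 \wh w_i=\frac{\sqrt p}{\norm{\bm X_i-\wh\btheta}},\qquad
 \wh{\bm Y}_i=\wh w_i(\bm X_i-\wh\btheta).
\]
Put $\bm U_i=\bm Y_i/\sqrt p$. Collect the signs as the columns of $\mY$ and $\wh\mY$, and the weights in the diagonal matrices $\mW$ and $\wh\mW$. The ERHT statistic is
\[
 T_n(\rho)=n(\wh\btheta-\btheta_{0,p})^\top\wh\mQ(\wh\btheta-\btheta_{0,p}),
 \qquad \wh\mQ=(n^{-1}\wh\mY\wh\mY^\top+\rho\I_p)^{-1}.
\]

\subsection{Null distribution and its calibration}

The first assumption is that of FZW, without the bounds that follow from it for large $n$.

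\begin{assumption}\label{ass:elliptical}
The errors are elliptical with a spiked shape matrix, in the following sense.
\begin{enumerate}[label=(\roman*),nosep]
\item $\beps_i=\sqrt p\,\xi_i^{-1}\mOmega_p^{1/2}\bm G_i/\norm{\bm G_i}$, where $\tr\mOmega_p=p$, $\bm G_i\sim N(\0,\I_p)$, and $\xi_i$ is independent of $\bm G_i$ with a fixed law on a bounded interval $(0,\bar\xi]$.
\item $p/n\to c\in(0,\infty)$.
\item For a fixed $r\ge0$, the eigenvalues of $\mOmega_p$ satisfy $\lambda_{a,p}/p\to\tau_a>0$ for $a\le r$. The other eigenvalues lie in a fixed interval $[\omega_-,\omega_+]\subset(0,\infty)$, and their empirical distribution converges weakly to $H_B$.
\end{enumerate}
\end{assumption}

The null theory uses only the next condition, in which $\mR_p=\E(\bm Y_1\bm Y_1^\top)$.

\begin{assumption}\label{ass:symmetric}
The vectors $\beps_1$ and $-\beps_1$ have the same law. There are positive constants $c_-,c_+,\bar w,j_-,s_-$ such that, for all large $n$,
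\begin{enumerate}[label=(\roman*),nosep]
\item $c_-\le p/n\le c_+$ and $w_1\le\bar w$ almost surely;
\item $\E\{w_1(\I_p-\bm U_1\bm U_1^\top)\}\succeq j_-\I_p$;
\item $\tr\{\mR_p(\mR_p+\I_p)^{-1}\}\ge s_-p$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:implies}
Assumption~\ref{ass:elliptical} implies Assumption~\ref{ass:symmetric}. This remains true if Assumption~\ref{ass:elliptical}(iii) is replaced by $\mOmega_p\succeq\omega_-\I_p$.
\end{proposition}

\subsubsection{Conditional null distribution}

The resolvent and the companion matrix of $\mY$ are
\[
 \mQ=(n^{-1}\mY\mY^\top+\rho\I_p)^{-1},\qquad
 \mA=(A_{ij})=n^{-1}\mY^\top\mQ\mY=\I_n-\rho(n^{-1}\mY^\top\mY+\rho\I_n)^{-1}.
\]
Following FZW, define
\begin{equation}\label{eq:traces}
 (\kappa_n,b_{1,n},b_{2,n},e_n,t_n)=\frac1n\sum_i(A_{ii},\,A_{ii}w_i,\,A_{ii}w_i^2,\,w_i,\,w_i^2),
\end{equation}
and put $D_n=(e_n-b_{1,n})^2+\kappa_n(t_n-b_{2,n})$ and $\mu_n=\kappa_n/D_n$. With $\psi_{ab}=n^{-1}\sum_{i\ne j}A_{ij}^2w_i^aw_j^b$, their variance is $\sigma_{D,n}^2=\bm g_n^\top\mGamma_n\bm g_n$, where
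\[
 \bm g_n=\frac1{D_n^2}\begin{pmatrix}(e_n-b_{1,n})^2\\2\kappa_n(e_n-b_{1,n})\\\kappa_n^2\end{pmatrix},\qquad
 \mGamma_n=\begin{pmatrix}2\psi_{00}&2\psi_{01}&2\psi_{11}\\2\psi_{01}&\psi_{02}+\psi_{11}&2\psi_{12}\\2\psi_{11}&2\psi_{12}&2\psi_{22}\end{pmatrix}.
\]
This expression factorizes. Let
\[
 \bm v_{ij}=\Big(1,\frac{w_i+w_j}2,w_iw_j\Big)^\top,\qquad
 h_i=\frac{e_n-b_{1,n}+\kappa_nw_i}{D_n},\qquad \mH=\diag(h_1,\ldots,h_n).
\]
Then $\mGamma_n=2n^{-1}\sum_{i\ne j}A_{ij}^2\bm v_{ij}\bm v_{ij}^\top$ and $\bm g_n^\top\bm v_{ij}=h_ih_j$. Hence
\begin{equation}\label{eq:sigma}
 \sigma_{D,n}^2=\frac2n\norm\mN_{\F}^2,\qquad \mN=(\mH\mA\mH)^\circ.
\end{equation}

Write $\bm Y_i=s_i\wt{\bm Y}_i$, where $s_i=\pm1$ and the first nonzero coordinate of $\wt{\bm Y}_i$ is positive. Let $\calF_n^0=\sigma\{w_i,\wt{\bm Y}_i:i\le n\}$. Changing $\beps_i$ to $-\beps_i$ reverses $s_i$ and fixes $(w_i,\wt{\bm Y}_i)$. Thus $\bm s=(s_1,\ldots,s_n)^\top$ is uniform on $\{-1,1\}^n$ and independent of $\calF_n^0$.

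\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{ass:symmetric} and $H_0$ hold, and fix $\rho\in[\rho_0,\rho_1]$. There are constants $0<c_1<c_2<\infty$ with $\Pp\{c_1\le D_n,\mu_n,\sigma_{D,n}^2\le c_2\}\to1$. Moreover,
\begin{equation}\label{eq:expansion}
 T_n(\rho)=n\mu_n+\sum_{i\ne j}A_{ij}h_ih_j+\Op(1),
\end{equation}
and
\begin{equation}\label{eq:conditional}
 \sup_{x\in\R}\left|\Pp\left\{\frac{T_n(\rho)-n\mu_n}{\sqrt n\,\sigma_{D,n}}\le x\,\middle|\,\calF_n^0\right\}-\Phi(x)\right|\pto0.
\end{equation}
The normal limit also holds without conditioning.
\end{theorem}

\subsubsection{Estimated centering and variance}

Let $\wh\mA=n^{-1}\wh\mY^\top\wh\mQ\wh\mY$. A hat on any quantity in \eqref{eq:traces}--\eqref{eq:sigma} means that it is computed from $(\wh\mA,\wh\mW)$ in place of $(\mA,\mW)$. The feasible statistic is
\[
 Z_n(\rho)=\frac{T_n(\rho)-n\wh\mu_n}{\sqrt n\,\wh\sigma_{D,n}}.
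\]
The proofs show that these quantities are well defined with probability tending to one.

\begin{theorem}\label{thm:feasible}
Under the conditions of Theorem~\ref{thm:oracle},
\[
 \wh\mu_n-\mu_n=\Op(n^{-1}),\qquad \wh\sigma_{D,n}^2-\sigma_{D,n}^2=\Op(n^{-1}).
\]
Consequently $\Pp\{c_1/2\le\wh\sigma_{D,n}^2\le2c_2\}\to1$ and $Z_n(\rho)\dto N(0,1)$.
\end{theorem}

By Proposition~\ref{prop:implies}, these statements contain Theorems~2.1 and~2.2 of FZW.

\section{Joint limits and local power over a fixed ridge grid}\label{sec:grid}

Explicit correlations and power require a limiting spectrum, so this section uses Assumption~\ref{ass:elliptical}. Take independent standard normal variables $G_1,\ldots,G_r$ and an independent copy $\xi$ of $\xi_1$. Put
\[
 D^0=\Big(\int t\dd H_B(t)+\sum_{a\le r}\tau_aG_a^2\Big)^{-1},\qquad w^0=\xi\sqrt{D^0}.
\]
Let $(\delta_\rho,\wt\delta_\rho)$ be the unique positive solution of
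\begin{equation}\label{eq:canonical}
 \rho\delta_\rho=c\int\frac{t\dd H_B(t)}{1+\wt\delta_\rho t},\qquad
 \rho\wt\delta_\rho=\E(D^0\gamma_\rho),\qquad\text{where }\gamma_\rho=\frac1{1+\delta_\rho D^0}.
\end{equation}
The limiting versions of $\kappa_n$, $D_n$, and $h_i$ are
\[
 \kappa_\rho=1-\E\gamma_\rho,\qquad
 D_\rho=\{\E(w^0\gamma_\rho)\}^2+\kappa_\rho\E\{(w^0)^2\gamma_\rho\},\qquad
 h_\rho=\frac{\E(w^0\gamma_\rho)+\kappa_\rho w^0}{D_\rho}.
\]
For two ridge values $\rho$ and $\eta$, define
\begin{gather*}
 u=c\int\frac{t^2\dd H_B(t)}{(1+\wt\delta_\rho t)(1+\wt\delta_\eta t)},\qquad
 v=\E\{(D^0)^2\gamma_\rho\gamma_\eta\},\\
 V(\rho,\eta)=\frac{2u}{\rho\eta-uv}\{\E(D^0\gamma_\rho\gamma_\eta h_\rho h_\eta)\}^2,\qquad
 \sigma_E^2(\rho)=V(\rho,\rho).
\end{gather*}
The factorization that gave \eqref{eq:sigma} shows that $V(\rho,\eta)$ equals $\bm g_\rho^\top\mGamma_{\rho,\eta}\bm g_\eta$ in the notation of FZW. For a fixed grid $\rho^{(1)},\ldots,\rho^{(K)}$, let $\mC_K$ be the correlation matrix associated with $\{V(\rho^{(k)},\rho^{(\ell)})\}$.

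Let $\mP_F$ and $\mP_B$ have as columns the orthonormal eigenvectors $\bm p_j$ of $\mOmega_p$ with $j\le r$ and $j>r$, respectively. The local alternatives are
\begin{equation}\label{eq:local}
 \btheta_p=\btheta_{0,p}+n^{-1/4}\bm d_p,\qquad \mP_F^\top\bm d_p=\0,\qquad
 \sum_{j>r}(\bm p_j^\top\bm d_p)^2\delta_{\{\lambda_{j,p}\}}\Rightarrow\calG,
\end{equation}
where $\bm d_p$ is deterministic and bounded, $\delta_{\{x\}}$ is a point mass, and $\calG$ is a finite measure. Put
\[
 q_\rho(\calG)=\frac1\rho\int\frac{\dd\calG(t)}{1+\wt\delta_\rho t},\qquad
 \Lambda_\rho(\calG)=\frac{q_\rho(\calG)}{\sigma_E(\rho)}.
\]

\begin{theorem}\label{thm:grid}
Let Assumption~\ref{ass:elliptical} hold. The vector $\{Z_n(\rho^{(k)})\}_{k\le K}$ converges in distribution to $N_K(\0,\mC_K)$ under $H_0$, and to $N_K[\{\Lambda_{\rho^{(k)}}(\calG)\}_{k\le K},\mC_K]$ under \eqref{eq:local}. If $\btheta_p=\btheta_{0,p}+\bDelta$ with deterministic $\bDelta$ and
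\begin{equation}\label{eq:strong}
 \sqrt n\,(\norm{\mP_B^\top\bDelta}^2+p^{-1}\norm{\mP_F^\top\bDelta}^2)\to\infty,
\end{equation}
then $Z_n(\rho)\pto\infty$ for each fixed $\rho$.
\end{theorem}

In particular, the level-$\alpha$ test at ridge $\rho$ has limiting power $1-\Phi\{\Phi^{-1}(1-\alpha)-\Lambda_\rho(\calG)\}$. Theorem~\ref{thm:grid} recovers Theorems~2.3 and~3.1 of FZW and the Gaussian limit in their Theorem~3.3. Their results on the Cauchy rule combine these limits with a lemma about a fixed Gaussian vector, which we do not revisit.

\section{Conclusion}\label{sec:conclusion}

Once the spatial median is treated as a weighted mean, the ERHT null law reduces to a diagonal perturbation of a contraction. Pervasive eigenvalues then need no separate treatment, and the limiting spectrum matters only for explicit correlations and power. The argument retains the bounded inverse radii assumed by FZW. Replacing this bound by a moment condition, and adapting the exact identity to two-sample and change-point statistics, are natural next steps.

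\appendix

\section{Elementary bounds and nondegeneracy}\label{app:bounds}

Throughout, $n$ is large, $C$ is a constant that may change between lines, and ``with high probability'' means with probability tending to one. After the proof of Proposition~\ref{prop:implies}, Appendices~\ref{app:bounds}--\ref{app:null} assume Assumption~\ref{ass:symmetric} and $H_0$, with $\btheta_{0,p}=\0$ by translation. We quote two probabilistic results.
\begin{enumerate}[label=(P\arabic*)]
\item\label{ES} \emph{Efron--Stein inequality} \citep[Theorem~3.1]{BLM2013}. Let $F$ be a square-integrable function of $n$ independent variables, and let $F_i'$ be its value when the $i$th is replaced by an independent copy. Then $\Var F\le\frac12\sum_i\E(F-F_i')^2$.
\item\label{CLT} \emph{Quadratic forms in signs} \citep[Theorem~5.2]{deJong1987}. Let $\mM_n$ be deterministic symmetric $n\times n$ matrices with zero diagonal and $\norm{\mM_n}_{\op}/\norm{\mM_n}_{\F}\to0$. Then $\bm s^\top\mM_n\bm s/(\sqrt2\norm{\mM_n}_{\F})\dto N(0,1)$.
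\end{enumerate}
Since \ref{CLT} holds along every sequence, the Kolmogorov distance to $\Phi$ tends to zero uniformly as the norm ratio does. An explicit bound is in \citet[Lemma~3.2]{LiPanZhou2026}.

We also use two algebraic facts. Companion matrices lie between $\0$ and $\I_n$. Hence, by the resolvent identity, if two Gram matrices differ by rank at most $k$, their companion matrices satisfy
\begin{equation}\label{eq:rank}
 \operatorname{rank}(\mA'-\mA)\le k,\qquad \norm{\mA'-\mA}_{\op}\le1.
\end{equation}
Next, let $\mQ^{(12)}$ be $\mQ$ with the first two columns of $\mY$ omitted, and put $\mTheta=n^{-1}(\bm Y_1,\bm Y_2)^\top\mQ^{(12)}(\bm Y_1,\bm Y_2)$. By Woodbury's formula, the leading $2\times2$ block of $\mA$ is $\I_2-(\I_2+\mTheta)^{-1}$. Thus
\begin{equation}\label{eq:two}
 1-A_{11}=\frac{1+\Theta_{22}}{\det(\I_2+\mTheta)},\qquad
 A_{12}=\frac{\Theta_{12}}{\det(\I_2+\mTheta)},
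\end{equation}
where $1\le\det(\I_2+\mTheta)\le(1+\Theta_{11})(1+\Theta_{22})$.

\begin{proof}[Proof of Proposition~\ref{prop:implies}]
In both cases $\mOmega_p\succeq\omega_-\I_p$ for large $p$, and symmetry is clear. Put $q=p^{-1}\bm G_1^\top\mOmega_p\bm G_1$ and $\ell=\norm{\bm G_1}/\sqrt{pq}$. Then $\E q=\E\ell^{-2}=1$, $\bm Y_1=q^{-1/2}\mOmega_p^{1/2}\bm G_1$, and $w_1=\xi_1\ell\le\bar\xi\omega_-^{-1/2}$. This gives (i). For a unit vector $\bm a$, Cauchy--Schwarz gives
\[
 \bm a^\top\mR_p\bm a=\E\frac{(\bm a^\top\mOmega_p^{1/2}\bm G_1)^2}{q}\,\E q
 \ge(\E|\bm a^\top\mOmega_p^{1/2}\bm G_1|)^2\ge\omega:=2\omega_-/\pi,
\]
which implies (iii). Since $\tr\mR_p=p$, the variable $\zeta=1-(\bm a^\top\bm U_1)^2\in[0,1]$ has mean at least $\omega(p-1)/p\ge\omega/2$. Therefore $\E(\ell\zeta)\ge\E(\ell\zeta^2)\ge(\E\zeta)^2/\E\ell^{-1}\ge\omega^2/4$. Multiplying by $\E\xi_1$ gives (ii).
\end{proof}

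\begin{lemma}\label{lem:median}
We have $\norm{\wh\btheta}=\Op(1)$. With high probability, $e_n\ge j_-/2$, $\wh\btheta$ differs from every observation, and $\wh\mY\1=\0$.
\end{lemma}

\begin{proof}
Let $\mJ=e_n\I_p-n^{-1}\sum_iw_i\bm U_i\bm U_i^\top$. Since $w_i=\norm{w_i\bm U_i\bm U_i^\top}_{\F}\le\bar w$, both averages are within $\Op(n^{-1/2})$ of their means, the second in Frobenius norm. Thus $e_n\I_p\succeq\mJ\succeq(j_-/2)\I_p$ with high probability.

If $\norm{\bm t}<\sqrt p/\bar w$, then $\norm{\bm t}<\norm{\bm X_i}$ for all $i$, and
\[
 \norm{\bm X_i-\bm t}-(\norm{\bm X_i}-\bm U_i^\top\bm t)
 =\frac{\norm{\bm t}^2-(\bm U_i^\top\bm t)^2}{\norm{\bm X_i-\bm t}+\norm{\bm X_i}-\bm U_i^\top\bm t}
 \ge\frac{\norm{\bm t}^2-(\bm U_i^\top\bm t)^2}{4\norm{\bm X_i}}.
\]
Summing, with $\overline{\bm Y}=n^{-1}\mY\1$, gives
\[
 \frac{\sqrt p}n\sum_i(\norm{\bm X_i-\bm t}-\norm{\bm X_i})\ge-\overline{\bm Y}^\top\bm t+\tfrac14\bm t^\top\mJ\bm t.
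\]
The right side is positive on the sphere of radius $1+8\norm{\overline{\bm Y}}/j_-$. This radius is $\Op(1)$ because $\E\norm{\overline{\bm Y}}^2=p/n$, so it is below $\sqrt p/\bar w$ with high probability. By convexity every minimizer lies inside the sphere. The objective is differentiable there, and its gradient vanishes at $\wh\btheta$.
\end{proof}

\begin{lemma}\label{lem:nondegenerate}
With high probability, $D_n$, $\mu_n$, $\sigma_{D,n}^2$, and all $h_i$ lie in a fixed compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
Put $\beta=(1+c_+/\rho_0)^{-1}$. Since $\norm{\bm Y_i}^2=p$, we have $\Theta_{ii}\le c_+/\rho_0$. So \eqref{eq:two} gives $|A_{12}|\ge\beta^2|\Theta_{12}|$ and, after relabeling, $1-A_{ii}\ge\beta$ for every $i$. By independence and Cauchy--Schwarz,
\[
 n^2\E\Theta_{12}^2=\E\tr\{(\mR_p^{1/2}\mQ^{(12)}\mR_p^{1/2})^2\}\ge p^{-1}\{\tr(\mR_p\E\mQ^{(12)})\}^2.
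\]
For positive definite $\mM$, the form $\bm a^\top\mM^{-1}\bm a=\sup_{\bm b}(2\bm a^\top\bm b-\bm b^\top\mM\bm b)$ is convex in $\mM$. Jensen's inequality gives $\E\mQ^{(12)}\succeq(\mR_p+\rho\I_p)^{-1}\succeq(1+\rho_1)^{-1}(\mR_p+\I_p)^{-1}$. Hence
\[
 \E\psi_{00}=(n-1)\E A_{12}^2\ge\frac{(n-1)p}{n^2}\,\frac{\beta^4s_-^2}{(1+\rho_1)^2}.
\]
Replacing one observation changes the Gram matrix by rank at most two. By \eqref{eq:rank}, it changes $n\psi_{00}=\norm{\mA^\circ}_{\F}^2$ by $|\tr\{(\mA'-\mA)(\mA'+\mA)^\circ\}|\le8$. Thus $\Var\psi_{00}\le32/n$ by \ref{ES}, and $\psi_{00}$ is bounded away from zero with high probability.

Now $\psi_{00}\le n^{-1}\tr\mA^2\le\kappa_n\le1$, $\beta e_n\le e_n-b_{1,n}\le\bar w$, and $0\le t_n-b_{2,n}\le\bar w^2$. With Lemma~\ref{lem:median}, these inequalities bound $D_n$, $\mu_n$, and the $h_i$ on both sides. Finally, $2\psi_{00}\min_ih_i^4\le\sigma_{D,n}^2\le2\psi_{00}\max_ih_i^4$ by \eqref{eq:sigma}.
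\end{proof}

\section{Exact Woodbury identity and perturbation of the weights}\label{app:identity}

\subsection{Exact representation of the statistic}

Consider the five matrices $\mA$, $\mA\mW$, $\mW\mA\mW$, $\mW$, and $\mW^2$. Let $\bnu_0(\mA,\mW)\in\R^5$ list their traces divided by $n$; this is the vector \eqref{eq:traces}. Let $\bnu(\mA,\mW)$ list the sums of all their entries divided by $n$. Define
\[
 L(x,y,z,e,t)=(e-y)^2+x(t-z),\qquad f=x/L.
\]
Then $D_n=L\{\bnu_0(\mA,\mW)\}$, $\mu_n=f\{\bnu_0(\mA,\mW)\}$, and $\wh\mu_n=f\{\bnu_0(\wh\mA,\wh\mW)\}$.

Between $\mY$ and $\wh\mY$ we insert the reweighted but uncentered matrix
\[
 \check\mY=(\wh w_1\bm X_1,\ldots,\wh w_n\bm X_n)=\mY\mD,\qquad \mD=\wh\mW\mW^{-1},
\]
with resolvent $\check\mQ$ and companion matrix $\check\mA$.

\begin{lemma}\label{lem:exact}
On the event in Lemma~\ref{lem:median},
\[
 T_n(\rho)=nf\{\bnu(\check\mA,\wh\mW)\},
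\]
and $\wh\mA-\check\mA$ has rank at most two and operator norm at most one.
\end{lemma}

\begin{proof}
With $\wh{\bm w}=\wh\mW\1$, we have $\wh\mY=\check\mY-\wh\btheta\wh{\bm w}^\top$. The two Gram matrices thus differ by rank at most two, and \eqref{eq:rank} gives the second claim.

Write $(x,y,z,e,t)=\bnu(\check\mA,\wh\mW)$ and $\mF=n^{-1}\check\mY(\1,\wh{\bm w})$. The equation $\wh\mY\1=\0$ says that the first column of $\mF$ is $e\wh\btheta$. Consequently
\[
 \wh\mQ^{-1}=\check\mQ^{-1}+\mF\mC\mF^\top,\qquad
 \mC=\begin{pmatrix}t/e^2&-1/e\\-1/e&0\end{pmatrix},\qquad
 \mC^{-1}=\begin{pmatrix}0&-e\\-e&-t\end{pmatrix}.
\]
The matrix
\[
 \mL=\mC^{-1}+\mF^\top\check\mQ\mF=\begin{pmatrix}x&y-e\\y-e&z-t\end{pmatrix}
\]
has determinant $-L(x,y,z,e,t)$. It is invertible because $\det\wh\mQ^{-1}=\det\check\mQ^{-1}\det\mC\det\mL$. Woodbury's formula gives
\begin{equation}\label{eq:woodbury}
 \wh\mQ=\check\mQ-\check\mQ\mF\mL^{-1}\mF^\top\check\mQ,\qquad
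 \wh\mQ\mF=\check\mQ\mF\mL^{-1}\mC^{-1}.
\end{equation}
Hence $\mF^\top\wh\mQ\mF=\mC^{-1}-\mC^{-1}\mL^{-1}\mC^{-1}$. Its $(1,1)$ entry reads $e^2T_n(\rho)/n=-e^2x/\det\mL$.
\end{proof}

\subsection{Removal of the fitted weights}

The next lemma supplies the cancellation needed to replace $\mD$ by $\I_n$.

\begin{lemma}\label{lem:cubic}
Let $\bm y_1,\ldots,\bm y_n$ be deterministic vectors with $\sum_i\norm{\bm y_i}^2\le1$, and let $\mM_1,\mM_2,\mM_3$ be deterministic $n\times n$ matrices of operator norm at most one. Then
\[
 \E\Big\|\sum_i\bm y_i(\mM_1\bm s)_i(\mM_2\bm s)_i(\mM_3\bm s)_i\Big\|^2\le31.
\]
\end{lemma}

\begin{proof}
The sum is $\sum_{j,k,l}\bm c_{jkl}s_js_ks_l$, where $\bm c_{jkl}=\sum_i\bm y_i(\mM_1)_{ij}(\mM_2)_{ik}(\mM_3)_{il}$. This array is the image of the diagonal array with entries $\bm y_i$ under the contraction $(\mM_1\otimes\mM_2\otimes\mM_3)^\top$. So $\sum\norm{\bm c_{jkl}}^2\le1$. Each product of three distinct signs occurs six times, and different products are orthonormal. The terms with distinct indices therefore contribute at most $6$.

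The remaining terms are linear in $\bm s$ and orthogonal to these. By inclusion--exclusion they sum to
\[
 \sum_{j,l}(\bm c_{jjl}+\bm c_{jlj}+\bm c_{ljj})s_l-2\sum_l\bm c_{lll}s_l.
\]
Here $\sum_{j,l}\bm c_{jjl}s_l=\mathbf V\mM_3\bm s$, where $\mathbf V$ has columns $(\mM_1\mM_2^\top)_{ii}\bm y_i$. Its $L^2$ norm is $\norm{\mathbf V\mM_3}_{\F}\le1$. The same bound holds for the other two pairings and for $\sum_l\bm c_{lll}s_l$. The linear terms thus contribute at most $5^2$.
\end{proof}

Let $\mS=\diag(s_1,\ldots,s_n)$. Call a random $n\times n$ matrix \emph{regular} if it equals $\mS\wt\mM\mS$, where $\wt\mM$ is $\calF_n^0$-measurable and $\norm{\wt\mM}_{\op}=\Op(1)$. Sums, products, and off-diagonal parts of regular matrices are regular. Since $\mY=\wt\mY\mS$, the matrices $\mA$ and $\mW$ are regular, and by Lemma~\ref{lem:nondegenerate} so are $\mH$ and $\mN$. Define
\[
 \mE=\diag(p^{-1}w_i\bm Y_i^\top\wh\btheta:1\le i\le n),\qquad
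 \norm\mE_{\op}\le\bar w\norm{\wh\btheta}/\sqrt p=\Op(n^{-1/2}).
\]
Write $\mM'\doteq\mM$ if $\mM$ is regular and $\mM'-\mM$ is a sum of a fixed number of terms $\mM_1\mE\mM_2$, with $\mM_1$ and $\mM_2$ regular, plus a remainder of order $\Op(n^{-1})$. The relation is preserved by sums. It is also preserved by products, because the product of two such differences is $\Op(n^{-1})$.

\begin{lemma}\label{lem:perturb}
\textup{(i)} $\wh\mW\doteq\mW$ and $\check\mA\doteq\mA$.

\noindent\textup{(ii)} If $\mM'\doteq\mM$, then $\norm{\mM'-\mM}_{\F}$, $\tr(\mM'-\mM)$, and $\1^\top(\mM'-\mM)\1$ are $\Op(1)$.
\end{lemma}

\begin{proof}
(i) The $i$th diagonal entry of $\mD$ is
\[
 \frac{\sqrt p}{\norm{\bm Y_i-w_i\wh\btheta}}=\big(1-2E_{ii}+p^{-1}w_i^2\norm{\wh\btheta}^2\big)^{-1/2}.
\]
Hence $\mD^{\pm1}=\I_n\pm\mE+\Op(n^{-1})$ and $\wh\mW=\mD\mW\doteq\mW$. Multiply the resolvent identity $\check\mQ=\mQ-n^{-1}\mQ\mY(\mD^2-\I_n)\mY^\top\check\mQ$ on the right by $\check\mY$, and use $\mY^\top=\mD^{-1}\check\mY^\top$. This gives
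\begin{equation}\label{eq:resolvent}
 \check\mQ\check\mY=\mQ\mY\{\mD-(\mD-\mD^{-1})\check\mA\},\qquad
 \check\mA=\mD\mA\{\mD-(\mD-\mD^{-1})\check\mA\}.
\end{equation}
Since $\mA$ and $\check\mA$ are contractions, $\check\mA=\mA+\Op(n^{-1/2})$. Substituting this once on the right yields
\[
 \check\mA=\mA+\mE\mA+\mA\mE-2\mA\mE\mA+\Op(n^{-1}).
\]

(ii) The Frobenius bound follows from $\mM'-\mM=\Op(n^{-1/2})$. A remainder of order $\Op(n^{-1})$ has trace and entry sum $\Op(1)$. For the other terms put $\bm y_i=w_i\wt{\bm Y}_i/p$, so that $E_{ii}=s_i\bm y_i^\top\wh\btheta$ and $\sum_i\norm{\bm y_i}^2\le\bar w^2/c_-$. Then
\[
 \tr(\mM_1\mE\mM_2)=\wh\btheta^\top\sum_i\bm y_is_i(\wt\mM_2\wt\mM_1)_{ii},\qquad
 \1^\top\mM_1\mE\mM_2\1=\wh\btheta^\top\sum_i\bm y_is_i(\wt\mM_1^\top\bm s)_i(\wt\mM_2\bm s)_i.
\]
Given $\calF_n^0$, each vector sum has second moment at most $C\norm{\wt\mM_1}_{\op}^2\norm{\wt\mM_2}_{\op}^2$, the first by orthogonality and the second by Lemma~\ref{lem:cubic}. Both therefore have norm $\Op(1)$. Cauchy--Schwarz and $\norm{\wh\btheta}=\Op(1)$ finish the proof, whatever the dependence of $\wh\btheta$ on $\bm s$.
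\end{proof}

\section{Proofs of the conditional and feasible null laws}\label{app:null}

Abbreviate $\bnu=\bnu(\mA,\mW)$ and $\bnu_0=\bnu_0(\mA,\mW)$. Apply Lemma~\ref{lem:perturb} to each of the five matrices. By Lemma~\ref{lem:exact}, replacing $\check\mA$ by $\wh\mA$ changes their traces by $\Op(1)$. Therefore
\begin{equation}\label{eq:transfer}
 \bnu(\check\mA,\wh\mW)=\bnu+\Op(n^{-1}),\qquad
 \bnu_0(\wh\mA,\wh\mW)=\bnu_0+\Op(n^{-1}).
\end{equation}
The vector $\bnu_0$ is bounded and $L(\bnu_0)=D_n$. By Lemma~\ref{lem:nondegenerate}, with high probability the first two derivatives of $f$ are bounded by a constant on a ball of fixed radius about $\bnu_0$.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The two-sided bounds are in Lemma~\ref{lem:nondegenerate}. The last two coordinates of $\bnu-\bnu_0$ vanish, and the first three form the vector
\[
 \frac1n\sum_{i\ne j}A_{ij}\bm v_{ij}=\frac2n\sum_{i<j}s_is_j\wt A_{ij}\bm v_{ij}.
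\]
Its conditional second moment is at most $Cn^{-2}\norm\mA_{\F}^2\le C/n$. Lemma~\ref{lem:exact}, \eqref{eq:transfer}, and Taylor's formula give
\[
 T_n(\rho)=nf(\bnu_0)+n\nabla f(\bnu_0)^\top(\bnu-\bnu_0)+\Op(1).
\]
The partial derivatives of $f$ in $x,y,z$ are $(e-y)^2/L^2$, $2x(e-y)/L^2$, and $x^2/L^2$. At $\bnu_0$ they form $\bm g_n$. Since $\bm g_n^\top\bm v_{ij}=h_ih_j$, this proves \eqref{eq:expansion}.

By \eqref{eq:sigma}, the standardized statistic is now $\bm s^\top\wt\mN\bm s/(\sqrt2\norm{\wt\mN}_{\F})+r_n$ with $r_n=\Op(n^{-1/2})$. The matrix $\wt\mN$ is $\calF_n^0$-measurable and symmetric with zero diagonal, and $\norm{\wt\mN}_{\op}/\norm{\wt\mN}_{\F}=\Op(n^{-1/2})$ by Lemma~\ref{lem:nondegenerate}. By \ref{CLT}, the conditional Kolmogorov distance of the leading term from $\Phi$ tends to zero in probability. For any $\epsilon>0$, adding $r_n$ increases that distance by at most $\epsilon+\Pp(|r_n|>\epsilon\mid\calF_n^0)$, and the last term has expectation tending to zero. This proves \eqref{eq:conditional}. Bounded convergence gives the unconditional limit.
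\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
The second relation in \eqref{eq:transfer} gives $\wh\mu_n-\mu_n=\Op(n^{-1})$. It also shows that the coefficients of $\I_n$ and $\wh\mW$ in $\wh\mH$ are within $\Op(n^{-1})$ of their oracle values. Hence $\wh\mH\doteq\mH$, and so
\[
 \wh\mH\check\mA\wh\mH\doteq\mH\mA\mH,\qquad \mN\wh\mH\check\mA\wh\mH\doteq\mN\mH\mA\mH.
\]
Put $\mXi=\wh\mH\wh\mA\wh\mH-\mH\mA\mH$. Lemma~\ref{lem:perturb}(ii) and the bounds on $\wh\mA-\check\mA$ in Lemma~\ref{lem:exact} show that $\norm\mXi_{\F}$ and $\tr(\mN\mXi)$ are $\Op(1)$. By \eqref{eq:sigma} and its hatted version,
\[
 \frac n2(\wh\sigma_{D,n}^2-\sigma_{D,n}^2)=\norm{\mN+\mXi^\circ}_{\F}^2-\norm\mN_{\F}^2
 =2\tr(\mN\mXi)+\norm{\mXi^\circ}_{\F}^2=\Op(1).
\]
Theorem~\ref{thm:oracle} and Slutsky's theorem give the remaining assertions.
\end{proof}

\section{Bulk limits and proofs for the ridge grid}\label{app:grid}

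Assumption~\ref{ass:elliptical} now holds. Let $\mLambda$ be the diagonal matrix of bulk eigenvalues. Put $\bm z_i=\mLambda^{1/2}\mP_B^\top\bm G_i$ and $q_i=p^{-1}\bm G_i^\top\mOmega_p\bm G_i$. The matrix $\mY_B=\mP_B^\top\mY$ has columns $\bm x_i=q_i^{-1/2}\bm z_i$. Denote its resolvent and companion matrix by $\mQ_B$ and $\mA_B$, with superscripts marking omitted columns. Form $D_i^0$, $w_i^0$, and $\gamma_{i,\rho}$ as in Section~\ref{sec:grid} from $\xi_i$ and $\mP_F^\top\bm G_i$. They are bounded and independent of $\bm z_i$.

Write $\approx$ when a difference tends to zero in every $L^k$, $k<\infty$. Convergence in probability suffices for this when moments of all orders are eventually bounded. The variable $q_i^{-1}$ has this moment property, because $q_i\ge\omega_-\norm{\bm G_i}^2/p$. By the law of large numbers, $q_i^{-1}\approx D_i^0$ and $w_i\approx w_i^0$.

The first lemma is a deterministic equivalent of the type in \citet{Hachem2007}. No rate is needed, and we prove it directly.

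\begin{lemma}\label{lem:bulk}
We have $\E\mQ_B=\rho^{-1}(\I+\wt\delta_\rho\mLambda)^{-1}+o(1)$ and $n^{-1}\bm z_1^\top\mQ_B^{(12)}\bm z_1\approx\delta_\rho$. For deterministic unit vectors $\bm a$, $\Var(\bm a^\top\mQ_B\bm a)\le C/n$.
\end{lemma}

\begin{proof}
The Sherman--Morrison formula and Gaussian moments give
\begin{equation}\label{eq:one}
 0\le\bm a^\top(\mQ_B^{(1)}-\mQ_B)\bm a\le n^{-1}(\bm x_1^\top\mQ_B^{(1)}\bm a)^2,\qquad
 \E(\bm x_1^\top\mQ_B^{(1)}\bm a)^4\le C.
\end{equation}
Thus $\E\mQ_B^{(1)}=\E\mQ_B+O(n^{-1})$, and \ref{ES} gives the variance bound. Averaging over coordinate vectors shows that $n^{-1}\tr(\mLambda\mQ_B)\approx\delta_n:=n^{-1}\E\tr(\mLambda\mQ_B)$. Omitting a column changes this normalized trace by $O(n^{-1})$. Since a Gaussian form $n^{-1}\bm z_1^\top\mM\bm z_1$ with fixed bounded $\mM$ has variance $O(n^{-1})$, we get $n^{-1}\bm z_1^\top\mQ_B^{(1)}\bm z_1\approx\delta_n$, and likewise for $\mQ_B^{(12)}$.

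Put $\rho\wt\delta_n=\E\{D^0/(1+\delta_nD^0)\}$. By exchangeability,
\[
 \I-\rho\E\mQ_B=\E(\bm x_1\bm x_1^\top\mQ_B)
 =\E\frac{\bm z_1\bm z_1^\top\mQ_B^{(1)}}{q_1+n^{-1}\bm z_1^\top\mQ_B^{(1)}\bm z_1}
 =\rho\wt\delta_n\mLambda\E\mQ_B+o(1).
\]
In the last step the reciprocal denominator was replaced by $D_1^0/(1+\delta_nD_1^0)$. Cauchy--Schwarz justifies this in operator norm, since $\bm a^\top\bm z_1\bm z_1^\top\mQ_B^{(1)}\bm b$ is bounded in $L^2$ uniformly over unit $\bm a,\bm b$. Hence $\E\mQ_B=\rho^{-1}(\I+\wt\delta_n\mLambda)^{-1}+o(1)$. Taking the trace against $\mLambda/n$ shows that every limit point of the bounded sequence $(\delta_n,\wt\delta_n)$ solves \eqref{eq:canonical} and is positive. That system reduces to
\[
 1=c\int\frac{t\dd H_B(t)}{\rho\delta+t\,\E\{\delta D^0/(1+\delta D^0)\}},
\]
whose right side is strictly decreasing in $\delta$. The solution is therefore unique, and $(\delta_n,\wt\delta_n)\to(\delta_\rho,\wt\delta_\rho)$.
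\end{proof}

\begin{lemma}\label{lem:covariance}
For fixed $\rho$ and $\eta$, we have $\rho\eta>uv$ and $2n^{-1}\tr\{\mN(\rho)\mN(\eta)\}\pto V(\rho,\eta)$.
\end{lemma}

\begin{proof}
The variable $\zeta_\rho=n^{-1/2}\bm z_1^\top\mQ_B^{(12)}\bm z_2$ has bounded moments. Apply \eqref{eq:two} to $\mY_B$ and use Lemma~\ref{lem:bulk} to get
\begin{equation}\label{eq:entries}
 1-(\mA_B)_{11}\approx\gamma_{1,\rho},\qquad
 \sqrt n\,(\mA_B)_{12}\approx(D_1^0D_2^0)^{1/2}\gamma_{1,\rho}\gamma_{2,\rho}\zeta_\rho.
\end{equation}
Relation \eqref{eq:rank} applies to $\mA-\mA_B$ with $k=r$. With exchangeability, this gives
\begin{equation}\label{eq:diagonal}
 \frac1n\sum_i\big(|1-A_{ii}-\gamma_{i,\rho}|+|w_i-w_i^0|\big)\pto0.
\end{equation}
By the law of large numbers, $\kappa_n$, $e_n-b_{1,n}$, and $D_n$ converge in probability to $\kappa_\rho$, $\E(w^0\gamma_\rho)$, and $D_\rho$. After expanding $h_i(\rho)h_i(\eta)$ in powers of $w_i$, it remains to show, for $a,b\in\{0,1,2\}$, that
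\[
 \psi_{ab}(\rho,\eta):=\frac1n\tr\{\mW^a\mA(\rho)^\circ\mW^b\mA(\eta)^\circ\}\pto\frac{u\,\alpha_a\alpha_b}{\rho\eta-uv},
 \qquad \alpha_a=\E\{D^0\gamma_\rho\gamma_\eta(w^0)^a\}.
\]

Either one of the two superscripts $\circ$ can be dropped without changing the trace. A change of bounded rank and norm in $\mW$, $\mA(\rho)$, or $\mA(\eta)$ therefore changes $\psi_{ab}(\rho,\eta)$ by $O(n^{-1})$. So we may replace $\mA$ by $\mA_B$ and then, by \ref{ES}, pass to the expectation. From \eqref{eq:entries} and independence,
\[
 \psi_{ab}(\rho,\eta)=\ell_n\alpha_a\alpha_b+o_{\Pp}(1),\qquad
 \ell_n=\E(\zeta_\rho\zeta_\eta)=\frac1n\E\tr\{\mLambda\mQ_B^{(12)}(\rho)\mLambda\mQ_B^{(12)}(\eta)\}\in[0,C].
\]

The case $a=b=0$ identifies $\ell_n$. Suppose first that $\rho\ne\eta$. The matrices $\mM_\rho=\I_n-\mA(\rho)$ satisfy $(\eta-\rho)\mM_\rho\mM_\eta=\eta\mM_\rho-\rho\mM_\eta$. Hence \eqref{eq:diagonal} gives
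\[
 \psi_{00}(\rho,\eta)\pto\E\Big(\frac{\eta\gamma_\rho-\rho\gamma_\eta}{\eta-\rho}-\gamma_\rho\gamma_\eta\Big)=\alpha_0\chi,
 \qquad \chi=\frac{\eta\delta_\eta-\rho\delta_\rho}{\eta-\rho}.
\]
Thus $\ell_n\to\chi/\alpha_0$. The equations \eqref{eq:canonical} give
\[
 (\eta-\rho)\chi=u(\wt\delta_\rho-\wt\delta_\eta),\qquad
 \rho\wt\delta_\rho=\alpha_0+v\delta_\eta,\qquad \eta\wt\delta_\eta=\alpha_0+v\delta_\rho.
\]
It follows that $\rho\eta\chi=u(\alpha_0+v\chi)$, and so $(\rho\eta-uv)\ell_n\to u$. Both $\ell_n$ and $\delta_n$ are Lipschitz in the ridge values, uniformly in $n$. Hence $u$ and $v$ are continuous, and the last limit extends to $\eta=\rho$. Since $u>0$ and $\ell_n\ge0$, it forces $\rho\eta>uv$.
\end{proof}

\begin{lemma}\label{lem:signal}
For $\bm d_p$ as in \eqref{eq:local}, $\bm d_p^\top\mQ\bm d_p\pto q_\rho(\calG)$. Under \eqref{eq:strong}, $\sqrt n\,\bDelta^\top\mQ\bDelta\pto\infty$.
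\end{lemma}

\begin{proof}
A $p\times n$ standard Gaussian matrix has operator norm $\Op(\sqrt p+\sqrt n)$ \citep[Theorem~4.4.5]{Vershynin2018}, and chi-square tails give $\max_iq_i^{-1}=\Op(1)$. Hence $\norm{\mY_B}_{\op}=\Op(\sqrt n)$. Together with $\norm{\mP_F^\top\mY}_{\op}^2\le np$, this gives $\mQ^{-1}\preceq\Op(1)(p\mP_F\mP_F^\top+\mP_B\mP_B^\top)$. Inversion proves the second claim.

Let $\mA_F$ be the companion matrix of $\mP_F^\top\mY$, which has rank at most $r$, and put $\bm a=\mP_B^\top\bm d_p$. By block inversion, $\mP_B^\top\mQ\mP_B=\{n^{-1}\mY_B(\I_n-\mA_F)\mY_B^\top+\rho\I\}^{-1}$. The resolvent identity gives
\[
 |\bm d_p^\top\mQ\bm d_p-\bm a^\top\mQ_B\bm a|\le Cn^{-1}\norm{\mY_B}_{\op}\norm{\mA_F\mY_B^\top\mQ_B\bm a}.
\]
Changing the sign of one $\bm z_i$ preserves the joint law and fixes $\mA_F$ and $\mQ_B$. Cross terms therefore vanish, and Sherman--Morrison with \eqref{eq:one} gives
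\[
 \E\norm{\mA_F\mY_B^\top\mQ_B\bm a}^2=\E\sum_i(\mA_F^2)_{ii}(\bm x_i^\top\mQ_B\bm a)^2
 \le r\,\E\max_i(\bm x_i^\top\mQ_B^{(i)}\bm a)^2\le C\sqrt n.
\]
The difference is thus $\Op(n^{-1/4})$, and $\bm a^\top\mQ_B\bm a\pto q_\rho(\calG)$ by Lemma~\ref{lem:bulk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Assume $H_0$ and fix $\bm a\in\R^K$. By \eqref{eq:expansion}, Theorem~\ref{thm:feasible}, and Lemma~\ref{lem:covariance},
\[
 \sum_ka_kZ_n(\rho^{(k)})=\bm s^\top\wt\mM\bm s+o_{\Pp}(1),\qquad
 \wt\mM=\sum_k\frac{a_k\wt\mN(\rho^{(k)})}{\sqrt n\,\sigma_E(\rho^{(k)})}.
\]
Here $\norm{\wt\mM}_{\op}=\Op(n^{-1/2})$ and $2\norm{\wt\mM}_{\F}^2\pto\bm a^\top\mC_K\bm a$. Given $\calF_n^0$, apply \ref{CLT} if this limit is positive and Chebyshev's inequality if it is zero. The Cram\'er--Wold device gives the null limit.

Keep all notation for the null sample. Shifting the data by $\bDelta$ leaves $\wh\mY$ and $\wh\mW$ unchanged and adds $n\bDelta^\top\wh\mQ\bDelta+2n\bDelta^\top\wh\mQ\wh\btheta$ to $T_n(\rho)$. Put $S_n=\bDelta^\top\mQ\bDelta$, so that $\norm{\mY^\top\mQ\bDelta}^2\le nS_n$. By \eqref{eq:resolvent}, the two columns of $\check\mQ\mF$ are $n^{-1}\mQ\mY(\mW^a\1+\bm r_a)$, $a=0,1$, with $\norm{\bm r_a}=\Op(1)$. Given $\calF_n^0$, the second moment of $\bDelta^\top\mQ\mY\mW^a\1$ is at most $CnS_n$. Therefore
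\[
 \norm{\mF^\top\check\mQ\bDelta}=\Op(1)(S_n/n)^{1/2}.
\]
The entries of $\mL$ and $\mC^{-1}$ are $\Op(1)$, and $\det\mL=-D_n+o_{\Pp}(1)$ by Appendix~\ref{app:null}. The first column of $\mF$ is $\wh e_n\wh\btheta$, with $\wh e_n^{-1}=\Op(1)$. Thus \eqref{eq:woodbury} gives
\[
 \bDelta^\top\wh\mQ\wh\btheta=\Op(1)(S_n/n)^{1/2},\qquad
 \bDelta^\top(\wh\mQ-\check\mQ)\bDelta=\Op(1)S_n/n.
\]
With $\epsilon_n=\norm{\mD^2-\I_n}_{\op}=\Op(n^{-1/2})$, we have $(1-\epsilon_n)\mQ^{-1}\preceq\check\mQ^{-1}\preceq(1+\epsilon_n)\mQ^{-1}$. Hence $\bDelta^\top\check\mQ\bDelta=S_n\{1+o_{\Pp}(1)\}$, and the shift adds
\[
 \wh\sigma_{D,n}^{-1}\big[\sqrt n\,S_n\{1+o_{\Pp}(1)\}+\Op(1)S_n^{1/2}\big]
\]
to $Z_n(\rho)$. By Lemma~\ref{lem:signal}, this tends in probability to $\Lambda_\rho(\calG)$ under \eqref{eq:local} and to infinity under \eqref{eq:strong}.
\end{proof}

\end{document}
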